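# A square-root law for the hybrid method for variational inclusions and fixed point problems without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the hybrid (CQ) scheme with anchor weights $t_n$ for a nonexpansive mapping $T$ and a variational inclusion $0\in Au+Mu$ in a real Hilbert space, where $A$ is $\alpha$-inverse-strongly monotone and $M$ is maximal monotone. The step size $\lambda\in(0,2\alpha)$ is constant, and no solution is assumed to exist. For arbitrary weights in $[0,1)$ the iterates $x_n$ are well defined. They converge strongly, except when $\liminf t_n=0$ and $W=TJ_{M,\lambda}(I-\lambda A)$ has no fixed point. Let $d$ be the minimal displacement vector of $W$. For positive nonincreasing weights tending to zero, we prove that $\sqrt{2t_n}\,x_n\to-d$ holds for all data if and only if $\{t_n\}$ is asymptotically equivalent to a sequence satisfying Lions' condition. For every nonincreasing sequence of weights tending to zero, we also determine, with exact constants, the slowest and the fastest possible growth of $\|x_n\|$ when $d\ne0$.

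## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, $M:H\to2^H$ is maximal monotone, and $A:H\to H$ is $\alpha$-inverse-strongly monotone, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. Consider the problem of finding $u\in H$ with
$$u=Tu,\qquad 0\in Au+Mu. \tag{1.1}$$
Its solution set is $\Omega=F(T)\cap VI(H,A,M)$. With $J_{M,\lambda}=(I+\lambda M)^{-1}$, the scheme proposed in [1] reads, for a constant step size $\lambda\in(0,2\alpha)$,
$$\begin{cases}
x_0\in H,\\
y_n=J_{M,\lambda}(x_n-\lambda Ax_n),\\
z_n=t_nx_0+(1-t_n)Ty_n,\\
C_n=\{v\in H:\|z_n-v\|^2\le\|x_n-v\|^2+t_n(\|x_0\|^2+2\langle x_n-x_0,v\rangle)\},\\
Q_n=\{v\in H:\langle x_n-v,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.2}$$
By [1, Theorem 3.1], $x_n\to P_\Omega x_0$ if $\Omega\ne\emptyset$, $t_n\in(0,1)$ and $t_n\to0$.

**Special Cases**

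(1) For $A=M=0$, (1.2) is the CQ version of Halpern's iteration, due to Martinez-Yanes and Xu [2].

(2) If also $t_n=0$, it is the method of Nakajo and Takahashi [3], whose construction goes back to Haugazeau [4].

The limit in [1] does not depend on the weights $t_n$. We ask what these weights control, and in particular what (1.2) computes when the hypotheses $\Omega\neq\emptyset$ and $t_n\to0$ are dropped.

For hybrid methods without the anchor term, it is known that in the absence of solutions the iterates are unbounded or the method stops; see Solodov and Svaiter [5], Bauschke and Combettes [6], and Bauschke, Chen and Wang [7]. These results give neither a direction nor a speed. For the Picard iterates of a nonexpansive mapping $W$, Pazy [8] proved that $W^nx/n\to-d$, where $d$ is the minimal displacement vector of $W$. Moursi [9] studied the inconsistent forward-backward iteration, and Park and Ryu [10] studied the Mann and Halpern iterations. We know of no corresponding result for (1.2).

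In this paper we prove the following for $W=TJ_{M,\lambda}(I-\lambda A)$.

- For all weights in $[0,1)$, the sequence (1.2) is well defined. It converges strongly unless $F(W)=\emptyset$ and $\liminf t_n=0$ (Theorem 3.1).
- If $t_n\to0$ and $d\ne0$, it escapes in the direction $-d$, and $\|x_n\|/\|d\|$ lies asymptotically between two explicit scalar sequences. For nonincreasing weights both are attained (Theorems 3.2 and 3.3).
- For positive nonincreasing $t_n\to0$, the law $\sqrt{2t_n}\,x_n\to-d$ holds for all data exactly when $t_n\sim\tau_n$ for some positive sequence with
$$\frac1{\tau_{n+1}}-\frac1{\tau_n}\to0\tag{1.3}$$
(Theorem 3.4).

For null sequences, (1.3) is equivalent to the condition $(\tau_n-\tau_{n+1})/\tau_{n+1}^2\to0$ used by Lions [11] for Halpern's iteration. There it is not necessary, since Wittmann's theorem [12] covers $t_n=1/(n+2)$. For (1.2) with these weights and $d\neq0$, the norm $\|x_n\|$ lies asymptotically between $\|d\|\sqrt{n/3}$ and $\|d\|\sqrt{n/2}$, and both extremes occur.

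## 2. Preliminaries

We write $R(\cdot)$ for the range, $F(\cdot)$ for the fixed point set and $P_C$ for the metric projection. Also $a^+=\max\{a,0\}$, and $a_n\sim b_n$ means $a_n/b_n\to1$. An arrow denotes strong convergence.

The mappings $J_{M,\lambda}$ and $I-\lambda A$ are averaged, so
$$W=TJ_{M,\lambda}(I-\lambda A)$$
is nonexpansive, and $F(W)=\Omega$ whenever $\Omega\ne\emptyset$ (see [13, Chapter 4]). The set $F(W)$ can be nonempty when $\Omega$ is empty.

**Lemma 2.1** [13] *A nonexpansive self-mapping of a closed ball of $H$ has a fixed point. If $u_n-Wu_n\to0$ for some bounded sequence $\{u_n\}$, then $F(W)\neq\emptyset$.*

**Lemma 2.2** [8] *The set $\overline{R(I-W)}$ is convex.*

**Definition 2.1** The *minimal displacement vector* $d$ is the element of least norm of $\overline{R(I-W)}$. Thus
$$\langle x-Wx,d\rangle\ge\|d\|^2,\qquad\forall x\in H.\tag{2.1}$$

**Lemma 2.3** [14, Theorem 4.1] *If $S_1,\dots,S_m:H\to H$ are nonexpansive and all but at most one are averaged, then $\overline{R(I-S_m\cdots S_1)}=\overline{\sum_iR(I-S_i)}$.*

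Consequently, $d$ is the element of least norm of
$$\overline{R(I-T)+\lambda R(A)+\lambda R(M)}.\tag{2.2}$$

**Definition 2.2** Let $x_0$ be fixed. A point $p=x_0+Lf$, with $L>0$ and $\|f\|=1$, is a *barrier of radius $L$ and defect $\rho\ge0$* if $W(p-\rho f)=p$.

The next lemma restates known properties of Browder's curve [15]; compare Reich [16]. We include its proof.

**Lemma 2.4** *Let $F(W)=\emptyset$ and $L_0=\|Wx_0-x_0\|$. For every $L\ge L_0$ there is a barrier $p_L=x_0+Lf_L$ with defect $\rho_L$, such that $\sup_L\rho_L<\infty$ and $\rho_Lf_L\to-d$ as $L\to\infty$.*

**Proof** For $s\in(0,1]$ let $v_s=sx_0+(1-s)Wv_s$. This point exists and depends continuously on $s$ by the contraction principle. Since $Wv_s-v_s=s(Wv_s-x_0)$, the point $Wv_s$ is a barrier of radius $L(s)=\|Wv_s-x_0\|$ and defect $sL(s)$.

We have $L(1)=L_0$, and Lemma 2.1 gives $L(s)\to\infty$ as $s\to0$. So every $L\ge L_0$ equals $L(s)$ for some $s$, and this $s$ tends to $0$ as $L\to\infty$.

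Put $G=I-W$. Then $v_s-x_0=-\frac{1-s}sGv_s$, and the monotonicity of $G$ yields
$$\langle Gv_s-Gx,Gv_s\rangle\le\frac s{1-s}\langle Gv_s-Gx,x_0-x\rangle,\qquad x\in H,\ 0<s<1.$$
Hence $\limsup_{s\to0}\|Gv_s\|\le\inf_x\|Gx\|=\|d\|$. By (2.1), $\|Gv_s-d\|^2\le\|Gv_s\|^2-\|d\|^2\to0$. This proves $\rho_Lf_L\to-d$. Since also $\rho_L\le L$, the defects are bounded. ∎

**Definition 2.3** Put $\Phi_t(x)=x+(1-2tx)^+$ and $\Psi_t(x)=x+\frac12(1-2tx^2)^+$. The *slow sequence* $\{a_n\}$ and the *fast sequence* $\{b_n\}$ are the nonnegative sequences given by
$$a_0=b_0=0,\qquad a_{n+1}^2=\Phi_{t_n}(a_n^2),\qquad b_{n+1}=\Psi_{t_n}(b_n).$$

Both are nondecreasing, and both tend to infinity if $\liminf t_n=0$. The sequence $a_n^2$ increases only when $2t_na_n^2<1$, and then by at most $1$. Likewise $b_n$ increases only when $2t_nb_n^2<1$, and then by at most $\frac12$. Therefore both are bounded if $\liminf t_n>0$, and
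$$\limsup2t_na_n^2\le1,\quad\limsup2t_nb_n^2\le1\qquad\text{for nonincreasing }t_n\to0.\tag{2.3}$$

**Lemma 2.5** *Let $t_n\to0$. If $u_n,v_n\ge0$ satisfy $u_{n+1}\le\Phi_{t_n}(u_n)$ and $v_{n+1}\ge\Phi_{t_n}(v_n)$ for large $n$, then $u_n-v_n$ is bounded above. The same holds with $\Psi$ in place of $\Phi$.*

**Proof** For $0\le t\le\frac12$, both $\Phi_t$ and $\Psi_t$ are nondecreasing and $1$-Lipschitz on $[0,\infty)$. So $(u_n-v_n)^+$ is eventually nonincreasing. ∎

## 3. Strong convergence theorems

In this section $\lambda\in(0,2\alpha)$ is fixed, $\{t_n\}\subset[0,1)$, and $\{x_n\}$ is generated by (1.2). Put
$$w_n=Wx_n,\quad h_n=w_n-x_n,\quad r_n=\|x_n-x_0\|,\quad\Delta_n=x_{n+1}-x_n,\quad\Gamma_n=r_{n+1}^2-r_n^2.$$
If $r_n>0$, let $e_n=(x_n-x_0)/r_n$ and $g_n=h_n-\langle h_n,e_n\rangle e_n$.

The two sides of the inequality defining $C_n$ are
$$t_n\|x_0-v\|^2+(1-t_n)\|w_n-v\|^2-t_n(1-t_n)\|w_n-x_0\|^2$$
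and $t_n\|x_0-v\|^2+(1-t_n)\|x_n-v\|^2+t_n\|x_n\|^2$. Therefore
$$C_n=\{v:\|w_n-v\|^2\le\|x_n-v\|^2+\sigma_n^2\}=\{v:\langle h_n,v-x_n\rangle\ge V_n\},\tag{3.1}$$
where
$$\sigma_n^2=t_n\Big(\frac{\|x_n\|^2}{1-t_n}+\|w_n-x_0\|^2\Big),\qquad V_n=\frac{\|h_n\|^2-\sigma_n^2}2.$$
Far from $x_0$, each summand of $\sigma_n^2$ is about $t_nr_n^2$. This is the source of the factor $\sqrt{2t_n}$.

The definition of $Q_n$ gives
$$\|x_n-v\|^2\le\|v-x_0\|^2-r_n^2,\qquad\forall v\in Q_n.\tag{3.2}$$
If $C_n\cap Q_n\ne\emptyset$, then $x_{n+1}$ exists. The characterization of the projection, (3.2) and (3.1) then give
$$C_n\cap Q_n\subset Q_{n+1},\qquad\|\Delta_n\|^2\le\Gamma_n,\qquad\|h_n-\Delta_n\|^2\le\Gamma_n+\sigma_n^2.\tag{3.3}$$
In particular, $\{r_n\}$ is nondecreasing.

**Lemma 3.1** *Let $r_n>0$ and $C_n\cap Q_n\ne\emptyset$. Then $\Delta_n=\mu_ne_n+\gamma_ng_n$ with $\mu_n,\gamma_n\ge0$. If $V_n\le0$, then $\Delta_n=0$. If $V_n>0$, then at least one of the following holds:*

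(I) *$g_n\ne0$ and $\Delta_n=V_ng_n/\|g_n\|^2$;*

(II) *$x_{n+1}-x_0$ is a positive multiple of $h_n$.*

*Moreover, $\Gamma_n\le V_n^2/\|g_n\|^2$ whenever $g_n\ne0$.*

**Proof** The Kuhn–Tucker conditions give $x_{n+1}-x_0=\beta_n(x_n-x_0)+\gamma_nh_n$ with $\beta_n,\gamma_n\ge0$, where a multiplier is positive only if its constraint is active. This gives the form of $\Delta_n$, and $\mu_n\ge0$ because $x_{n+1}\in Q_n$.

Since $x_n=P_{Q_n}x_0$, we have $\Delta_n=0$ if $V_n\le0$. If $V_n>0$, then $\gamma_n>0$, for otherwise $x_{n+1}=P_{Q_n}x_0=x_n\notin C_n$. Hence $\langle h_n,\Delta_n\rangle=V_n$. Now $\beta_n=0$ gives (II), while $\beta_n>0$ gives $\mu_n=0$ and thus (I). The last assertion holds because $x_n+V_ng_n/\|g_n\|^2\in C_n\cap Q_n$. ∎

When there is no fixed point, barriers take its place.

**Lemma 3.2** *Let $p\in Q_n$ be a barrier of radius $L$ and defect $\rho$. Then $r_n\le L$ and*
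$$\|w_n-p\|^2\le\|x_n-p\|^2+\rho^2-2\rho(L-r_n).\tag{3.4}$$
*Consequently, $x_{n+1}$ exists and $p\in Q_{n+1}$, provided that*
$$\rho^2\le2\rho(L-r_n)+\sigma_n^2.\tag{3.5}$$

**Proof** By (3.2), $r_n\le L$. With $p=x_0+Lf$, we have $\|w_n-p\|\le\|x_n-p+\rho f\|$ and $\langle x_n-p,f\rangle\le r_n-L$. This gives (3.4). Under (3.5), $p\in C_n$, and (3.3) applies. ∎

**Lemma 3.3** *Let $F(W)=\emptyset$. Then $\{x_n\}$ is well defined, and there is $c\ge L_0$ such that*
$$r_{n+1}\le r_n+c,\qquad\|x_n-p_{r_n+c}\|^2\le2cr_n+c^2,\qquad\forall n\ge0.\tag{3.6}$$
*For every $\kappa>\|d\|$ there is $K$ such that*
$$r_n\le\kappa b_n+K,\qquad\forall n\ge0.\tag{3.7}$$

**Proof** Let $c=\max\{L_0,\sup_L\rho_L\}$. Suppose that $x_0,\dots,x_n$ exist, and put $L=r_n+c$. The barrier $p_L$ belongs to $Q_0=H$ and satisfies (3.5) at the indices $0,\dots,n$. By Lemma 3.2, $x_{n+1}$ exists and $p_L\in Q_n\cap Q_{n+1}$. Now (3.6) follows from (3.2).

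To prove (3.7), choose $\theta\in(0,1)$ with $\theta\kappa>\|d\|$. Choose $K\ge L_0$ so that
$$\rho_L\le\theta\kappa,\qquad\|x_0\|+\sqrt{L\kappa+\kappa^2}\le(1-\theta)L,\qquad\forall L\ge K.$$
Assume (3.7) for all $n<N$, and put $L=\kappa b_N+K$, $p=p_L$, $\rho=\rho_L$. We show that (3.5) holds whenever $n<N$ and $p\in Q_n$.

This is clear if $L-r_n\ge\rho/2$. Otherwise, (3.2) and (3.4) give $\|x_n-p\|^2\le L\rho$ and $\|w_n-p\|^2\le L\rho+\rho^2$. Hence $\|x_n\|$ and $\|w_n-x_0\|$ are both at least $\theta L\ge\rho b_n$, so that
$$\sigma_n^2\ge2t_n\rho^2b_n^2.$$
On the other hand, the induction hypothesis gives
$$2\rho(L-r_n)\ge2\rho\kappa(b_{n+1}-b_n)\ge\rho^2(1-2t_nb_n^2).$$
Adding these inequalities, we obtain (3.5). Thus $p\in Q_N$ by Lemma 3.2, and $r_N\le L$. ∎

**Theorem 3.1** *Let $\{t_n\}\subset[0,1)$ be arbitrary. Then $\{x_n\}$ is well defined. If $F(W)=\emptyset$ and $\liminf t_n=0$, then $\|x_n\|\to\infty$. In every other case $\{x_n\}$ converges strongly. If $F(W)\ne\emptyset$ and $\liminf t_n=0$, the limit is $P_{F(W)}x_0$.*

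**Proof** If $F(W)\ne\emptyset$, then (3.1), (3.3) and induction give $F(W)\subset C_n\cap Q_n$ for all $n$. So $\{x_n\}$ is well defined and bounded. If $F(W)=\emptyset$, it is well defined by Lemma 3.3, and it is bounded by (3.7) when $\liminf t_n>0$.

The main point is that boundedness implies convergence. Let $r_n\to r<\infty$, where we may assume $r>0$. By (3.3), $\Delta_n\to0$. Let $B$ be the closed ball of radius $r$ about $x_0$, and take $q=P_BWq$ by Lemma 2.1. If $Wq=q$, then $q\in Q_n$, and $\|x_n-q\|^2\le r^2-r_n^2\to0$.

Otherwise, $q=x_0+rf$ and $p:=Wq=q+\rho f$, with $\|f\|=1$ and $\rho>0$. Thus $p$ is a barrier of radius $L=r+\rho$ and defect $\rho$. Lemma 3.2 gives $p\in Q_n$ for all $n$. For $r_n>0$ this means
$$c_n:=\langle e_n,f\rangle\ge r_n/L.$$
Let $m_n=L(f-c_ne_n)$, so that $\|m_n\|^2=L^2(1-c_n^2)$. The vectors $g_n$ and $m_n$ are the components of $w_n-x_0$ and $p-x_0$ orthogonal to $e_n$. Using $\|w_n-p\|\le\|x_n-q\|$ and $2r_n\le L(1+c_n)$, we get
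$$\|g_n-m_n\|^2\le(r-r_n)^2+2rr_n(1-c_n)\le(r-r_n)^2+\frac rL\|m_n\|^2.$$
Fix $k\in(\sqrt{r/L},1)$ and $\varepsilon>0$. For all large $n$ with $c_n\le1-\varepsilon$, we have $\|m_n\|\ge L\sqrt\varepsilon$ and therefore $\|g_n-m_n\|\le k\|m_n\|$. It follows that
$$\langle g_n,f\rangle=\frac{\langle g_n,m_n\rangle}L\ge\frac{1-k}L\|m_n\|^2\ge\frac{(1-k)\sqrt\varepsilon}2\|g_n\|.$$
Also $\langle e_n,f\rangle\ge r/(2L)$ for large $n$. Put $\varphi_n=\langle x_n-x_0,f\rangle=r_nc_n\le r$. By Lemma 3.1 there is $\delta_\varepsilon>0$ such that, for large $n$,
$$\varphi_n\le(1-2\varepsilon)r\quad\Longrightarrow\quad\varphi_{n+1}-\varphi_n\ge\delta_\varepsilon\|\Delta_n\|.\tag{3.8}$$

If $\varphi_n\to r$, then $x_n\to q$. If not, choose $\varepsilon$ with $\liminf\varphi_n<(1-3\varepsilon)r$. By (3.8) and $\Delta_n\to0$, for large $n$ the inequality $\varphi_n>(1-3\varepsilon)r$ implies the same inequality for $\varphi_{n+1}$. Hence $\varphi_n\le(1-3\varepsilon)r$ for all large $n$. Summing (3.8), we obtain $\sum\|\Delta_n\|<\infty$, so $\{x_n\}$ converges.

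Finally, let $\liminf t_n=0$. If $x_n\to x^*$, then $\liminf\sigma_n=0$, and (3.3) gives $Wx^*=x^*$. Since $F(W)\subset Q_n$, (3.2) shows that $x^*=P_{F(W)}x_0$. If $F(W)=\emptyset$, the sequence therefore cannot be bounded, and $r_n\to\infty$. ∎

**Remark 3.1** Variable step sizes $\lambda_n$ are allowed in [1], but they can destroy the scheme when $\Omega=\emptyset$. Take $H=\mathbb R$, $Tx=x/2$, $Ax=x-1$, $M=0$, $x_0=0$, $\lambda_0=1$ and $\lambda_1=1/9$. For $t_0=t_1=0$, the sets $C_1=(-\infty,5/24]$ and $Q_1=[1/4,\infty)$ are disjoint. They remain disjoint for small positive $t_0,t_1$.

**Theorem 3.2** *Let $t_n\to0$ and $d\ne0$. Then*
$$\frac{x_n}{\|x_n\|}\to-\frac d{\|d\|},\qquad\liminf_{n\to\infty}\frac{\|x_n\|}{a_n}\ge\|d\|,\qquad\limsup_{n\to\infty}\frac{\|x_n\|}{b_n}\le\|d\|.$$

**Proof** Here $F(W)=\emptyset$, so $r_n\to\infty$. By (3.6) and Lemma 2.4, $e_n\to-d/\|d\|$, which gives the first assertion. The third follows from (3.7).

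Fix $\kappa\in(0,\|d\|)$. We claim that $\Gamma_n+2t_nr_n^2\ge\kappa^2$ for large $n$. Suppose that this fails along a subsequence, and restrict attention to it. From $\|x_n\|\le r_n+\|x_0\|$ and $\|w_n-x_0\|\le r_n+L_0$ we get $\sigma_n^2\le2t_nr_n^2+o(1)$. By (3.3), $\{h_n\}$ is bounded and
$$\|h_n-\Delta_n\|\le\kappa+o(1).$$
On the other hand, $0\le2r_n\langle\Delta_n,e_n\rangle\le\Gamma_n\le\kappa^2$, and (2.1) gives $\langle h_n,e_n\rangle\ge\|d\|-o(1)$. Hence $\langle h_n-\Delta_n,e_n\rangle\ge\|d\|-o(1)$, a contradiction.

Since also $\Gamma_n\ge0$, we have $r_{n+1}^2/\kappa^2\ge\Phi_{t_n}(r_n^2/\kappa^2)$ for large $n$. Lemma 2.5 gives $\liminf r_n/a_n\ge\kappa$. Let $\kappa\to\|d\|$. ∎

We next show that neither bound can be improved. A translation attains the fast one. For the slow one we use a perturbed screw motion. The perturbation is chosen to push the iterates off the axis, along which they would move as for a translation.

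**Theorem 3.3** *Let $\{t_n\}\subset[0,1)$ be nonincreasing with $t_n\to0$, and let $A=M=0$ and $x_0=0$.*

(a) *For $H=\mathbb R$ and $Tx=x+1$, we have $\|d\|=1$ and $\|x_n\|\sim b_n$.*

(b) *There is a nonexpansive $T:\mathbb R^3\to\mathbb R^3$, depending on $\{t_n\}$, with $\|d\|=1$ and $\|x_n\|\sim a_n$.*

**Proof** (a) Here $x_{n+1}=x_n+\frac12(1-\sigma_n^2)^+$, $x_n\to\infty$ and $\sigma_n^2=(2+o(1))t_nx_n^2$. For every $\kappa>1$ we get $\kappa x_{n+1}\ge\Psi_{t_n}(\kappa x_n)$ for large $n$. Apply Lemma 2.5 and Theorem 3.2.

(b) *Step 1. Construction.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $x=(\xi,\eta)$ and $r=\|x\|$, put
$$Tx=\big(\chi(r)\xi+2,\ i\chi(r)\eta+\varepsilon(r)\vartheta(r)\big),\qquad\chi(r)=\frac r{1+r},\quad\varepsilon(r)=\frac1{9(1+r)^7}.$$
Here $\vartheta:[0,\infty)\to[-1,1]$ is continuous and piecewise linear, with $|\vartheta'(r)|\le2(1+r)^5$.

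The derivative of $x\mapsto\chi(\|x\|)x$ has norm $1-(1+r)^{-2}$, and $|(\varepsilon\vartheta)'|\le(1+r)^{-2}$. So $T=W$ is nonexpansive. The first coordinate of $Tx-x$ is $2-\xi/(1+r)>1$, and $T(\xi,0)-(\xi,0)\to(1,0)$ as $\xi\to\infty$. Hence $d=(-1,0)$.

Write $x_n=(\xi_n,\eta_n)$, $h_n=(\nu_n,u_n)$ and $s_n=|u_n|^2$. Then
$$u_n=(i\chi(r_n)-1)\eta_n+\varepsilon(r_n)\vartheta(r_n),\qquad|\eta_n|\le|u_n|+\varepsilon(r_n).\tag{3.9}$$
Call the index $n$ *regular* if $|u_n|\ge\varepsilon(r_n)$.

We define $\vartheta$ together with the iterates, starting from $\vartheta(0)=1$. Once $\vartheta$ is known on $[0,r_n]$, the point $x_{n+1}$ is determined. It exists by Theorem 3.1, applied with the constant continuation of $\vartheta$.

If $r_{n+1}-r_n<(1+r_n)^{-5}$, keep $\vartheta$ constant on $[r_n,r_{n+1}]$. Otherwise continue it linearly to $\vartheta(r_{n+1})=\pm1$, with the sign chosen to make $n+1$ regular. This is possible since $\max_\pm|z\pm\varepsilon|\ge\varepsilon$ for every $z\in\mathbb C$.

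A bounded interval contains only finitely many nonconstant pieces. After a constant continuation if necessary, we obtain an admissible $\vartheta$ for which
$$r_{n+1}-r_n\ge(1+r_n)^{-5}\quad\Longrightarrow\quad n+1\text{ is regular}.\tag{3.10}$$

*Step 2. Estimates for one iteration.* From now on $n$ is large. By Theorem 3.2, (2.3) and (3.6),
$$r_n\to\infty,\qquad\xi_n\sim r_n,\qquad\limsup2t_nr_n^2\le1,\qquad r_{n+1}-r_n=O(1).$$
Hence $\sigma_n=O(1)$. By (3.3) and (3.9), the quantities $\Gamma_n$, $\|h_n\|^2$ and $|\eta_n|^2$ are $O(r_n)$. Using $r_n-\xi_n=|\eta_n|^2/(r_n+\xi_n)$, we find
$$\nu_n^2=1+\frac2{r_n}+O\Big(\frac{1+s_n}{r_n^2}\Big),\qquad\|w_n\|^2=r_n^2+2r_n+O(1).$$
Since $t_n=O(r_n^{-2})$, it follows that
$$2V_n=s_n+D_n+O\Big(\frac{1+s_n}{r_n^2}\Big),\qquad D_n:=1+\frac2{r_n}-2t_n(r_n^2+r_n).\tag{3.11}$$
Note that $D_n=1-2t_nr_n^2+o(1)$, so $-o(1)\le D_n\le1+o(1)$. As $W-I$ is $2$-Lipschitz, we also have
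$$|u_{n+1}|\le|u_n|+2\sqrt{\Gamma_n}.\tag{3.12}$$

Now let $n$ be regular with $V_n>0$, and put $\zeta_n=V_n/s_n$. We have $|\eta_n|\le2|u_n|$ and $\langle h_n,x_n\rangle/r_n^2\to0$. So the second coordinate of $g_n$ is $(1+o(1))u_n$, where $o(1)$ may be complex. Its first coordinate is $o(|u_n|)$, because $g_n\perp x_n$ and $\eta_n/\xi_n\to0$. Thus $\|g_n\|^2\sim s_n$, and Lemma 3.1 gives
$$\Gamma_n\le(1+o(1))\zeta_n^2s_n.\tag{3.13}$$

In case (I) of that lemma, $\eta_{n+1}=\eta_n+(1+o(1))\zeta_nu_n$. Insert this in (3.9) and use $|1+(i-1)\zeta|\ge(1+\zeta)/\sqrt5$. We obtain
$$|u_{n+1}|=(1+o(1))\,|1+(i-1)\zeta_n|\,|u_n|+O(r_n^{-7}).\tag{3.14}$$

In case (II), $\eta_{n+1}=\xi_{n+1}u_n/\nu_n$. Then (3.9) gives the first of the following inequalities, and (3.12) and (3.13) give the second:
$$|u_{n+1}|\ge\tfrac12r_n|u_n|,\qquad\zeta_n\ge r_n/5.\tag{3.15}$$

*Step 3. A rough bound.* We show that, with a constant $K$,
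$$s_{n+1}\le\tfrac34s_n+Kr_nD_n^++o(1),\qquad\Gamma_n\le s_n+Kr_nD_n^++o(1).\tag{3.16}$$
Let $B_n=|D_n|+r_n^{-3/2}$. If $s_n\ge4B_n$, then $n$ is regular, and $\frac13\le\zeta_n\le\frac23$ by (3.11). So case (I) holds, and (3.13) and (3.14) give $\Gamma_n\le s_n$ and $s_{n+1}\le\frac34s_n$.

Suppose that $s_n<4B_n$. Then $s_n\le4D_n^++o(1)$ and $V_n\le3B_n$. By (3.12), it suffices to prove $\Gamma_n\le9r_nD_n^++o(1)$. This is trivial if $V_n\le0$, so let $V_n>0$.

If $D_n\ge-r_n^{-3/2}$, we use $\|h_n\|\ge1$ and $\langle h_n,x_n\rangle=\nu_n\xi_n+O(1)>0$. The point $x_n+V_nh_n/\|h_n\|^2$ lies in $C_n\cap Q_n$, so $r_{n+1}\le r_n+V_n$. Hence $\Gamma_n\le9r_nB_n\le9r_nD_n^++o(1)$.

If $D_n<-r_n^{-3/2}$, then (3.11) gives $0<2V_n\le s_n-|D_n|/2$. So $n$ is regular, and $\Gamma_n\le s_n=o(1)$ by (3.13). This proves (3.16).

Put
$$k_n=\lceil r_n^{1/8}\rceil,\qquad\omega_n=\sum_{j=n-k_n}^{n-1}|D_{j+1}-D_j|.$$
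Since $r_{n+1}-r_n=O(1)$, we have $n-k_n\to\infty$, and $r_j\sim r_n$ uniformly for $n-k_n\le j\le n$. Iterating (3.16) from $s_{n-k_n}=O(r_n)$, we obtain
$$\Gamma_n\le O(r_n)(D_n^++\omega_n)+o(1).\tag{3.17}$$

*Step 4. The precise bound.* We claim that, with a constant $K'$,
$$\Gamma_n\le D_n^++o(1)+K'r_n^{5/4}\omega_n.\tag{3.18}$$
If $D_n\le r_n^{-5/4}+r_n^{1/4}\omega_n$, this follows from (3.17). Consider the remaining indices $n$, and let $j$ range over $n-k_n\le j\le n$. All estimates below are uniform in $j$.

We have $D_j\sim D_n>r_n^{-5/4}$. By (3.11), $2V_j\sim s_j+D_n$. Hence, with a constant $c>0$,
$$\|\Delta_j\|\ge\frac{V_j}{\|h_j\|}\ge cr_n^{-7/4},\qquad r_{j+1}-r_j\ge\frac{\|\Delta_j\|^2}{r_{j+1}+r_j}\ge(1+r_j)^{-5}.$$
By (3.10), every $j>n-k_n$ in our range is regular. For these indices put $q_j=s_j/D_n$, so that $\zeta_j\sim(1+1/q_j)/2$. In case (I), formula (3.14) becomes
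$$q_{j+1}=(1+o(1))\,\frac12\Big(q_j+\frac1{q_j}\Big).\tag{3.19}$$
The error $O(r_n^{-7})$ has been absorbed, since the main term of (3.14) is at least $(1-o(1))\sqrt{D_n}$.

We have $\varepsilon(r_j)\le|u_j|=O(r_n^{1/2})$. So by (3.15), case (II) cannot hold at eight consecutive regular indices. After the first occurrence of case (I), (3.19) gives $q_{j+1}\ge1-o(1)$. The second inequality in (3.15) then excludes case (II) at the next index, and inductively at all later indices of our range. At these indices,
$$(q_{j+1}-1)^+\le\tfrac23(q_j-1)^++o(1).$$
Since $q_j=O(r_n^{9/4})$ and $k_n/\log r_n\to\infty$, we conclude that $q_n=1+o(1)$. Now (3.13) gives $\Gamma_n\le D_n+o(1)$, which proves (3.18).

*Step 5. Summation.* From $t_{j+1}\le t_j=O(r_j^{-2})$ we get
$$(D_j-D_{j+1})^+=O\Big(\frac{r_{j+1}-r_j}{r_j}\Big).$$
As $\{D_j\}$ is bounded, its total variation up to the index $N$ is $O(\log r_N)$. Each difference $|D_{j+1}-D_j|$ occurs in at most $k_N$ of the sums $\omega_n$ with $n\le N$. Hence $E_n=K'r_n^{5/4}\omega_n$ satisfies
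$$\sum_{n_0\le n\le N}E_n=O(r_N^{11/8}\log r_N)=o(r_N^2)$$
for a fixed large $n_0$.

Fix $\kappa>1$ and put $X_n=r_n^2-\kappa a_n^2$. If $X_n\le0$, then $X_{n+1}\le\Gamma_n=O(r_n)$. If $X_n>0$, then
$$a_{n+1}^2-a_n^2=(1-2t_na_n^2)^+\ge\max\{D_n^+,\,1-1/\kappa\}-o(1).$$
In this case (3.18) gives $\Gamma_n\le\kappa(a_{n+1}^2-a_n^2)+E_n$ for large $n$, that is, $X_{n+1}\le X_n+E_n$. Therefore $X_N\le o(r_N^2)$. Letting $\kappa\to1$, we obtain $\limsup r_N/a_N\le1$. Theorem 3.2 supplies the opposite inequality. ∎

**Theorem 3.4** *Let $\{t_n\}\subset(0,1)$ be nonincreasing with $t_n\to0$. The following statements are equivalent.*

(i) *For all $H$, $T$, $A$, $M$, $x_0$ and every constant $\lambda\in(0,2\alpha)$, the sequence (1.2) satisfies*
$$\sqrt{2t_n}\,x_n\to-d,$$
*where $d$ is the element of least norm of the set (2.2).*

(ii) *$2t_na_n^2\to1$.*

(iii) *There is a positive sequence $\tau_n\sim t_n$ satisfying Lions' condition (1.3).*

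*If they fail, then (i) already fails for some problem with $H=\mathbb R^3$ and $A=M=0$.*

**Proof** Theorem 3.3(b) gives (i)⇒(ii) and the last assertion.

Assume (ii). If $d\ne0$, then (i) follows from Theorem 3.2 and (2.3). If $d=0$ and $F(W)=\emptyset$, it follows from (2.3) and (3.7), where $\kappa>0$ is arbitrary. If $F(W)\ne\emptyset$, then $d=0$ and $\{x_n\}$ is bounded. So (i) holds in all cases.

Under (ii), the numbers $\tau_n=1/(2a_n^2)$, $n\ge1$, satisfy $\tau_n\sim t_n$ and
$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=2(1-2t_na_n^2)^+\to0.$$
Thus (iii) holds.

Finally, assume (iii), and put $u_n=c/(2\tau_n)$ with $0<c<1$. Then $u_{n+1}-u_n\to0$, while $1-2t_nu_n\to1-c>0$. So $u_{n+1}\le\Phi_{t_n}(u_n)$ for large $n$, and Lemma 2.5 gives $\liminf2t_na_n^2\ge c$. Letting $c\to1$ and using (2.3), we obtain (ii). ∎

## 4. Applications

We first return to the common fixed point problem of [1, Theorem 4.1], now without assuming that it is solvable. In the next theorem, $T:H\to H$ is $k$-strictly pseudocontractive with $0\le k<1$. This is equivalent to $I-T$ being $\frac{1-k}2$-inverse-strongly monotone.

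**Theorem 4.1** *Let $S:H\to H$ be nonexpansive, let $T$ be $k$-strictly pseudocontractive, and let $0<\lambda<1-k$. Define $\{x_n\}$ by (1.2) with*
$$y_n=(1-\lambda)x_n+\lambda Tx_n,\qquad z_n=t_nx_0+(1-t_n)Sy_n,\qquad t_n\in(0,1).$$
*Then $\{x_n\}$ is well defined, and it converges strongly if $\liminf t_n>0$. If $\{t_n\}$ is nonincreasing, $t_n\to0$ and $1/t_{n+1}-1/t_n\to0$, then $-\sqrt{2t_n}\,x_n$ converges strongly to the element of least norm of $\overline{R(I-S)+\lambda R(I-T)}$. In particular,*
$$\lim_{n\to\infty}\sqrt{2t_n}\,\|x_n\|=\inf_{x,y\in H}\|x-Sx+\lambda(y-Ty)\|.$$

**Proof** Apply Theorems 3.1 and 3.4 to the nonexpansive mapping $S$, with $A=I-T$, $\alpha=\frac{1-k}2$ and $M=0$. ∎

We finally evaluate the bounds for power weights.

**Theorem 4.2** *In (1.2), let $t_n=(n+2)^{-\theta}$ with $\theta>0$. If $d\ne0$, then $\|x_n\|/\|d\|$ lies, up to factors $1+o(1)$, between the following bounds. Each bound is attained by some problem.*

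| Exponent | Lower bound | Upper bound |
|---|---|---|
| $0<\theta<1$ | $\sqrt{n^\theta/2}$ | $\sqrt{n^\theta/2}$ |
| $\theta=1$ | $\sqrt{n/3}$ | $\sqrt{n/2}$ |
| $1<\theta<2$ | $\sqrt n$ | $\sqrt{n^\theta/2}$ |
| $\theta=2$ | $\sqrt n$ | $(\sqrt3-1)n/2$ |
| $\theta>2$ | $\sqrt n$ | $n/2$ |

*The last row also applies to $t_n\equiv0$.*

**Proof** Let $v_n$ be $c$ times the listed lower bound. Direct substitution shows that, for large $n$, $v_{n+1}^2\le\Phi_{t_n}(v_n^2)$ if $0<c<1$, and the reverse inequality holds if $c>1$. By Lemma 2.5, $a_n$ is asymptotically equivalent to the listed lower bound. The same argument, comparing $v_{n+1}$ with $\Psi_{t_n}(v_n)$, shows that $b_n$ is asymptotically equivalent to the listed upper bound. Theorems 3.2 and 3.3 complete the proof. ∎

## References

[1] The source paper, on a hybrid scheme for a common solution of a fixed point problem and a variational inclusion in a Hilbert space, Theorems 3.1 and 4.1.

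[2] C. Martinez-Yanes, H.-K. Xu. Strong convergence of the CQ method for fixed point iteration processes. *Nonlinear Anal.* 64 (2006), 2400–2411.

[3] K. Nakajo, W. Takahashi. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* 279 (2003), 372–379.

[4] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thèse, Université de Paris, 1968.

[5] M. V. Solodov, B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* 87 (2000), 189–202.

[6] H. H. Bauschke, P. L. Combettes. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* 26 (2001), 248–264.

[7] H. H. Bauschke, J. Chen, X. Wang. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639.

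[8] A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9 (1971), 235–240.

[9] W. M. Moursi. The forward-backward algorithm and the normal problem. *J. Optim. Theory Appl.* 176 (2018), 605–624.

[10] J. Park, E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. *Proc. 40th International Conference on Machine Learning*, 2023.

[11] P.-L. Lions. Approximation de points fixes de contractions. *C. R. Acad. Sci. Paris Sér. A* 284 (1977), 1357–1359.

[12] R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* 58 (1992), 486–491.

[13] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[14] H. H. Bauschke, W. M. Moursi. On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. *Found. Comput. Math.* 20 (2020); cited as numbered in arXiv:1809.01196.

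[15] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* 24 (1967), 82–90.

[16] S. Reich. Asymptotic behavior of contractions in Banach spaces. *J. Math. Anal. Appl.* 44 (1973), 57–70.
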